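# Learning-based Support Estimation for Merged Data Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Eden et al. (ICLR'21) showed that a frequency predictor with a constant approximation factor lowers the sample complexity of support size estimation from $\Theta(n/\log n)$ to $n^{1-\Omega(1)}$. We ask what remains of this gain when $K$ data sets, each with such a predictor, are merged into one. The polynomial gain is lost already at $K=2$, but a smaller gain survives. For every fixed $K\ge2$ and every small fixed error outside a discrete set of thresholds, the sample complexity is
$$\Theta\Big(n\,(\ln n)^{1-1/K}\,e^{-c\,(\ln n)^{1/K}}\Big),$$
with an explicit constant $c$. The same bound holds for one data set with $K$ predictors, at least one of which is good for each element. With a different $c$, it also holds for entropy.

## 1 Introduction

Counting the distinct elements of a data set from a random sample is a basic task in databases, network monitoring and ecology. In its usual formulation, we sample from a distribution $\mathcal P=(p_1,\dots,p_n)$ whose non-zero probabilities are at least $1/n$, and we want its support size up to $\pm\varepsilon n$. For constant $\varepsilon$ this takes $\Theta(n/\log n)$ samples (Valiant & Valiant, 2011; Wu & Yang, 2019).

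Eden, Indyk, Narayanan, Rubinfeld, Silwal and Wagner (2021) got around this bound using a learned predictor $\Pi$. If $\Pi(i)\le p_i\le b\,\Pi(i)$ for every $i$ that occurs in the data, where $b$ is a constant, then $n^{1-\Theta(1/\log(1/\varepsilon))}$ samples are necessary and sufficient. Nothing is required of $\Pi$ on absent elements, since a predictor that recognized them would already know the support.

Data sets are often pooled: logs from several servers, say, end up in one table. Suppose each of the $K$ parts has its own good predictor. We cannot add up the predictions for a sampled element, because we do not know which parts contain it. Even when the parts are disjoint, we only know that one of $K$ predictions is about right. Are the predictors still useful? Earlier results place the sample complexity between $n^{1-\Theta(1/\log(1/\varepsilon))}$, the bound for one part, and $O(n/\log n)$, obtained by discarding the predictors.

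**Our results.** Neither bound is tight. For fixed $K$, we determine the sample complexity up to a constant factor (Theorems 1 and 2). For example, with two parts, $b=2$ and $\varepsilon=0.1$, it is
$$\Theta\Big(n\sqrt{\ln n}\;e^{-c\sqrt{\ln n}}\Big),\qquad c=2\sqrt{\ln(3+2\sqrt2)}\approx2.66 .$$
The bounds also allow $K$ to grow. They show that the saving over $n$ exceeds every power of $\log n$ exactly when $K=o(\log\log n)$.

Better predictors do not remove the obstacle. With three parts, $n^{1-o(1)}$ samples are needed for every fixed $b>1$ and $\varepsilon<1/2$ (Theorem 3). Entropy estimation follows the same law as support estimation (Theorem 4). On the other hand, a polynomial gain returns if each sample reveals the part it came from (Proposition 5).

Our algorithm gives each sampled element its own polynomial, with one factor for each scale at which its probability might lie. Each factor must cancel the growth of the previous ones, so the degrees multiply from scale to scale. The lower bound uses the same effect in reverse: a few frequent elements can hide many moments of the rarer ones. The results are asymptotic, and we report no experiments.

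### 1.1 Related work

**Estimating support size.** The closest work is Eden et al. (2021), which is the case $K=1$. Eden, Houen, Narayanan, Rosenbaum and Tětek (2023) study sum estimation under a similar pointwise guarantee, and find a sample complexity that jumps at discrete values of $\varepsilon$, as ours does. Canonne & Rubinfeld (2014) and Onak & Sun (2018) assume exact or nearly exact probabilities. Ferreira Pinto & Harms (2025) and Wang (2026) study support size testing without predictors.

We use the estimator template of Wu & Yang (2019), and the moment-matching method of Raskhodnikova et al. (2009) in Wu and Yang's Poisson mixture form. Polyanskiy & Wu (2019) showed that such upper and lower bounds are dual in general. Here we construct explicit matching solutions on both sides.

**Learning-based algorithms.** Multiple predictions have been studied for online and combinatorial optimization (Gollapudi & Panigrahi, 2019; Dinitz et al., 2022). We know of no earlier result of this kind for support size or entropy.

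**Polynomials on several intervals.** Multiplying the Chebyshev polynomials of separated intervals is a classical device in the analysis of conjugate gradients (Axelsson & Lindskog, 1986). Kelner et al. (2022) showed, for multiscale optimization, that the required degrees multiply across scales. We borrow this idea. In our problem the cost is a variance, and constant-factor sample bounds require controlling it to a precision at which the leading constant of every degree matters.

## 2 Learning-Based Algorithm for Merged Data

### 2.1 Preliminaries

**Problem setting and notation.** Fix $b>1$. A distribution $\mathcal P$ on $[n]$ with predictors $\Pi_1,\dots,\Pi_K$ is a *$K$-merge* if $p_i=\sum_{j=1}^Kp_{ij}$, where every non-zero $p_{ij}$ satisfies
$$p_{ij}\ge1/n\qquad\text{and}\qquad\Pi_j(i)\le p_{ij}\le b\,\Pi_j(i).$$
When $p_{ij}=0$, the value $\Pi_j(i)$ is arbitrary. As in Eden et al. (2021), probabilities need not be multiples of $1/n$. A sample consists of $i\sim\mathcal P$ together with $\Pi_1(i),\dots,\Pi_K(i)$. The goal is to estimate the support size $S$ up to $\pm\varepsilon n$ with probability $9/10$.

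A merge is *disjoint* if each $i$ has at most one non-zero $p_{ij}$. Equivalently, each supported element has probability at least $1/n$, and at least one of the $K$ predictors is good for it.

Let $E_d$ be the error of the best uniform approximation of $1/x$ on $[1,b]$ by a polynomial of degree at most $d$. A classical formula of Chebyshev gives
$$E_d=\frac{b-1}{2b}\,\rho^{-d},\qquad\text{where }\rho=\frac{\sqrt b+1}{\sqrt b-1}.$$
Our bounds are expressed through
$$\Phi_{K,d}(n)=n\,(\ln n)^{1-1/K}\rho^{-Kw_0},\qquad\text{where }w_0=\Big(\frac{\log_\rho n}{d}\Big)^{1/K}.$$

**The Wu–Yang estimator.** If we draw $\mathrm{Poi}(n/\lambda)$ samples, the counts $N_i$ are independent, and $N_i\sim\mathrm{Poi}(x/\lambda)$ with $x=np_i$. For a polynomial $h=\sum_kh_kx^k$ of degree at most $D$, put $\hat h=h_{N_i}\,N_i!\,\lambda^{N_i}$. Then
$$\mathbb E[\hat h]=e^{-x/\lambda}h(x),\qquad 
\mathbb E[\hat h^2]=e^{-x/\lambda}\sum_kh_k^2\,k!\,(\lambda x)^k\le e^{-x/\lambda}\Big(\sum_k|h_k|(D\lambda x)^{k/2}\Big)^2.\tag{1}$$
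If $r$ is a polynomial with $r(0)=1$, then $1-\hat r$ vanishes on unseen elements. Its mean is close to $1$ whenever $r(x)$ is small.

### 2.2 Our Algorithm

> **Algorithm 1: Support estimation for a $K$-merge**
>
> **Input:** rate $\lambda$, cutoff $\tau\ge1$, predictors $\Pi_1,\dots,\Pi_K$.
>
> 1. Draw $\mathrm{Poi}(n/\lambda)$ samples.
> 2. For each element $i$ that was seen:
>    - Sort the numbers $\max(1,n\Pi_j(i))$ as $t_1\le\dots\le t_K$.
>    - Set $s_0=0$ and $s_j=\min\{\tau,\ \max(t_j,\ t_1+\dots+t_{j-1})\}$.
>    - Set $I_j=[s_j,\ b(s_j+2s_{j-1})]$ for $j=1,\dots,K$.
>    - Form $r=R_1\cdots R_K$ as described below, and let $Z_i=\hat r$.
> 3. Return $\tilde S=\sum_{i:N_i\ge1}(1-Z_i)$.

In the next two theorems, $n$ is sufficiently large, $2\le K\le\ln\ln n$, and $C$ depends only on $b,d,\varepsilon$.

**Theorem 1.** *Fix $b>1$, an integer $d\ge1$ and $\varepsilon>E_d$. The support size of a $K$-merge can be estimated up to $\pm\varepsilon n$, with probability $9/10$, from $C^K\,\Phi_{K,d}(n)$ samples.*

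**Theorem 2.** *Fix $b>1$, an integer $d\ge1$ and $0<\varepsilon<E_{d-1}$. Every algorithm for this task needs $C^{-K}\,\Phi_{K,d}(n)$ samples. This holds even if the merge is disjoint and each predictor is a constant function.*

Thus for fixed $K$ and $E_d<\varepsilon<E_{d-1}$, the sample complexity is $\Theta(\Phi_{K,d}(n))$. At a threshold $\varepsilon=E_d$ we only show that it lies between the two neighboring rates. All proofs are in Appendix A.

**The polynomials.** Let $q$ be the best degree-$d$ approximation of $1/y$ on $[1,b]$, and put $R_1(x)=1-yq(y)$ with $y=x/s_1$. By equioscillation, $R_1$ has $d+1$ roots, all in $I_1$. On $I_1$ it satisfies $|R_1(x)|\le E_d\,x/s_1$.

For $j\ge2$, let $R_j$ be the Chebyshev polynomial of the interval $I_j$, of degree $m_j$, scaled so that $R_j(0)=1$. Write $g(\beta)=\ln\frac{\sqrt\beta+1}{\sqrt\beta-1}$, and put $g=g(b)=\ln\rho$ and $g_j=g\big(b(1+2s_{j-1}/s_j)\big)\le g$. The roots of $R_j$ lie in $I_j$, and
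$$|R_j|\le1\ \text{ on }[0,\max I_j],\qquad|R_j|\le2e^{-g_jm_j}\ \text{ on }I_j.\tag{2}$$
Let $u_j=\ln(s_{j+1}/s_j)$, $B=4\rho$, $\eta=E_d$ and $c_0=\ln(6bB/\eta)$. The degrees are given by
$$M_1=d,\qquad m_{j+1}=\Big\lceil\frac{M_j(u_j+c_0)}{g_{j+1}}\Big\rceil,\qquad M_{j+1}=M_j+m_{j+1}.\tag{3}$$
So $r$ has degree $D=M_K+1$. We will have $D=O(\log n)$, so the algorithm uses $\mathrm{polylog}(n)$ arithmetic operations per sample.

Recursion (3) explains the rate. With $u_K=\ln(\tau/s_K)$, the logarithm of the variance of $Z_i$ is about $d\,u_1\cdots u_K/g^{K-1}$, and it must stay below $\ln n$. The gaps $u_j$ add up to at most $\ln\tau\approx\ln\lambda$. Equal gaps are the worst case, which gives $\ln\lambda\approx Kgw_0$.

### 2.3 Varying the Assumptions

With a single predictor and $b$ close enough to $1$, a constant number of samples suffices (Onak & Sun, 2018). After merging, this extra accuracy is worth only one part.

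**Theorem 3.** *Fix $b>1$, $K\ge2$ and $E_0<\varepsilon<1/2$. For disjoint $K$-merges, the sample complexity is $\Theta(\sqrt n)$ if $K=2$, and $\Theta(\Phi_{K-1,1}(n))$ if $K\ge3$.*

The rate is not specific to support size. Let $E'_d$ be the error of the best degree-$d$ uniform approximation of $\ln x$ on $[1,b]$.

**Theorem 4.** *Fix $b>1$, $K\ge2$, $d\ge1$ and $E'_d<\varepsilon<E'_{d-1}$. Estimating the entropy $-\sum_ip_i\ln p_i$ of a $K$-merge up to $\pm\varepsilon$ has sample complexity $\Theta(\Phi_{K,d}(n))$.*

Finally, the loss is caused by forgetting where the records came from.

**Proposition 5.** *Fix $b,K$ and $\varepsilon<1$. If each sample is a pair $(i,j)$ drawn with probability $p_{ij}$, then $O(n^{1-1/L})$ samples suffice to estimate $S$, where $L=O(\sqrt{Kb}\,\ln(2/\varepsilon))$.*

## A Omitted Proofs

Unless $K$ is declared fixed, constants depend only on $b,d,\varepsilon$.

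### A.1 Analysis of the Upper Bound

Fix a supported element $i$ and write $x=np_i$. We define $t_j,s_j,I_j,r$ and $Z_i$ as in Algorithm 1, whether or not $i$ was seen. Both endpoints of $I_j$ are non-decreasing in $j$, and $\max I_j\le3bs_j$.

There are $2^K-1$ possibilities for the set of parts containing $i$. We first show that $K$ intervals cover them all.

**Claim A.1.** *Either $x\in I_1\cup\dots\cup I_K$, or $x>\tau=s_K$.*

*Proof.* Number the parts in the order of the $t_j$. Write $t_{\le j}=t_1+\dots+t_j$ and $s'_j=\max(t_j,t_{\le j-1})$, with $s'_0=0$. Note that $t_{\le j}\le2s'_j$.

Let $v$ be the sum of $t_j$ over the parts containing $i$, so $v\le x\le bv$. Let $l$ be the least index with $v\le t_{\le l}$. Since $v>t_{\le l-1}$, some part of index at least $l$ contains $i$, so $v\ge t_l$. Therefore
$$s'_l\le v\le t_l+t_{\le l-1}\le s'_l+2s'_{l-1}.$$
If $s'_l\le\tau$, this gives $x\in I_l$. Otherwise $x>\tau=s_K$. ∎

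Let $G_j(z)=\prod_y(1+z/y)$, where $y$ ranges over the roots of $R_1\cdots R_j$, and let $G=G_K$. The roots are positive, so $G(z)=\sum_k|r_k|z^k$. Put $\sigma=s_1\ge1$.

**Claim A.2.** *For $z\ge s_j$ we have $G_j(z)\le(z/\sigma)(Bz/s_j)^{M_j}$. For $j\ge2$ and $z\in I_j$ we have $|r(z)|\le\eta z/\sigma$.*

*Proof.* For $j=1$, we have $G_1(z)\le(2z/s_1)^{d+1}\le(z/\sigma)(4z/s_1)^d$. For $z\ge s_{j+1}$, induction gives
$$G_{j+1}(z)\le\frac z\sigma\,(Be^{u_j})^{M_j}\Big(\frac z{s_{j+1}}\Big)^{M_j}\Big(\frac{2z}{s_{j+1}}\Big)^{m_{j+1}}.$$
By (3), $(Be^{u_j})^{M_j}\le e^{g_{j+1}m_{j+1}}\le\rho^{m_{j+1}}$. Since $2\rho\le B$, the first statement follows.

Now let $z\in I_{j+1}$. By (2), the factors after $R_{j+1}$ have absolute value at most $1$ at $z$. Hence
$$|r(z)|\le G_j(z)\,|R_{j+1}(z)|\le\frac z\sigma(3bBe^{u_j})^{M_j}\cdot2e^{-M_j(u_j+c_0)}=\frac{2z}\sigma\Big(\frac\eta2\Big)^{M_j}\le\frac{\eta z}\sigma.\qquad∎$$

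**Choice of parameters.** The function $1/g(\beta)$ is Lipschitz on $[b,3b]$, so $1/g_{j+1}\le(1+O(e^{-u_j}))/g$. Also $(u+c_0)e^{-u}$ is bounded for $u\ge0$. Thus (3) gives a constant $c_1$, which we take to be at least $\ln(3bB^2)$, such that
$$M_{j+1}\le M_j\Big(2+\frac{u_j+c_0}{g_{j+1}}\Big)\le M_j\,\frac{u_j+c_1}{g}.$$
For a sufficiently large constant $c_2$, set
$$w=w_0-5,\qquad\tau=e^{K(gw-c_1)},\qquad\lambda=\frac{\tau}{c_2w^{K-1}}.$$

We may assume that $w_0$ exceeds any given constant $c_3$. Otherwise $\Phi_{K,d}(n)\ge n\rho^{-Kc_3}$, and Theorem 1 follows by counting the distinct elements among $O(n)$ samples. In particular, we may assume that $w\ge1$ and that $\tau$ exceeds any given constant.

Recall that $u_K=\ln(\tau/s_K)$. The $K$ positive numbers $(u_j+c_1)/g$ have sum at most $Kw$. The AM–GM inequality, applied to the first $K-1$ of them and then to all of them, gives
$$M_K\le e\,d\,w^{K-1},\qquad M_K(u_K+c_1)\le g\,d\,w^K\le\ln n-5Kgw.$$
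The last step uses $\ln n=gd(w+5)^K$ and $K\ge2$. For large $c_2$ we conclude that
$$D\lambda\le\tau,\qquad M_K\ln B\le\frac\tau{4\lambda},\qquad e^{-3\tau/(4\lambda)}\le\eta,\qquad 1\le e^{M_K(u_K+c_1)}\le\frac n{\tau^5}.\tag{4}$$

**Claim A.3.** *(a) If $x\in I_1$, then $|r(x)|\le|R_1(x)|$. Otherwise $e^{-x/\lambda}|r(x)|\le\eta x/\sigma$.*

*(b) In all cases, $e^{-x/\lambda}G(\sqrt{\tau x})^2\le3bn/\tau^3$.*

*Proof.* Suppose first that $x$ lies in some $I_j$. Part (a) follows from (2) and Claim A.2. For (b), use $x\le3bs_K$ and apply Claim A.2 at $z=\sqrt{3b\tau s_K}\ge s_K$:
$$G(\sqrt{\tau x})^2\le3b\tau s_K\Big(\frac{3bB^2\tau}{s_K}\Big)^{M_K}\le3b\tau^2e^{M_K(u_K+c_1)}\le\frac{3bn}{\tau^3}.\tag{5}$$

Otherwise $x>\tau=s_K$. Since $\ln B\ge1$, we have $\ln(Bx/\tau)\le(x/\tau)\ln B$. Claim A.2 and (4) then give
$$|r(x)|\le G(x)\le(x/\sigma)\,e^{x/(4\lambda)}.$$
Part (a) follows from the third inequality in (4). For (b),
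$$e^{-x/\lambda}G(\sqrt{\tau x})^2\le e^{-x/\lambda}G(x)^2\le x^2e^{-x/(2\lambda)}\le3\lambda^2\le3\tau^2\le3n/\tau^3.\qquad∎$$

*Proof of Theorem 1.* Unseen elements have $Z_i=r(0)=1$. Thus $\tilde S=S-\sum_{i:p_i>0}Z_i$, and the $Z_i$ are independent.

By (1) and Claim A.3(a), $|\mathbb E Z_i|\le E_d\,np_i$. So the bias of $\tilde S$ is at most $E_d\,n$. By (1), $D\lambda\le\tau$ and Claim A.3(b), its variance is at most $3bn^2/\tau^3$. Since $\varepsilon>E_d$ and $\tau$ is large, Chebyshev's inequality gives $|\tilde S-S|\le\varepsilon n$ with probability $19/20$.

With probability $19/20$ the number of samples is at most $20n/\lambda$, and we abort otherwise. Finally,
$$20\,n/\lambda=20\,c_2\,w^{K-1}(e^{c_1}\rho^5)^K\,n\rho^{-Kw_0}\le C^K\Phi_{K,d}(n).\qquad∎$$

### A.2 Analysis of the Lower Bound

We construct two priors for $np_i$ that share many moments but put different masses at $0$. The symbols $w,\lambda,D$ are chosen afresh in this subsection.

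For a finite set $A$ of positive reals, define
$$\ell_A(x)=\prod_{y\in A\setminus\{x\}}\frac y{y-x}\quad(x\in A),\qquad W(A)=\sum_{x\in A}x\,|\ell_A(x)|.$$
The signs of $\ell_A$ alternate along $A$. By Lagrange interpolation,
$$\sum_{x\in A}\ell_A(x)h(x)=h(0)\qquad\text{whenever }\deg h<|A|.\tag{6}$$

**The first level.** Let $q$ be the best degree-$(d-1)$ approximation of $1/x$ on $[1,b]$. Let $A_1$ consist of $d+1$ points at which its error alternates between $\pm E_{d-1}$. Applying (6) to $h=1-xq(x)$ gives $W(A_1)=1/E_{d-1}<1/\varepsilon$. Move the points slightly into the open interval $(1,b)$, keeping $W(A_1)<1/\varepsilon$. Let $a\ge b$ be a constant with $A_1\subset(1,a)$; here $a=b$ will do.

**The other levels.** Let $\delta>0$ be a small constant, and set
$$w=\lceil w_0\rceil\ge2,\qquad T=4a\rho^w/\delta,\qquad\xi=n^{-1/4}.$$
Since $w^2\rho^{-w}$ is bounded, $w^2/T=O(\delta)$.

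For $2\le j\le K$, take the Chebyshev polynomial of degree $dw^{j-1}-1$ and sup norm $1$ on the interval $[(1+\xi)T^{j-1},\,(1-\xi)bT^{j-1}]$. Let $A_j$ be its $dw^{j-1}$ extreme points. By (6), $\sum_{x\in A_j}|\ell_{A_j}(x)|$ equals the absolute value of this polynomial at $0$. Put $k_j=dw^{j-2}$. Since $w\xi\to0$,
$$\sum_{x\in A_j}|\ell_{A_j}(x)|\le\big(\rho(1+O(\xi))\big)^{wk_j}\le(2\rho^w)^{k_j}.\tag{7}$$

Let $A=A_1\cup\dots\cup A_K$ and $D=|A|\ge dw^{K-1}$. All points of $A$ are at most $X=aT^{K-1}=n^{o(1)}$. The next claim says that the added points cost almost no probability mass.

**Claim A.4.** $W(A)\le W(A_1)+O(\delta)$.

*Proof.* For $x\in A_j$, the number $|\ell_A(x)|$ is $|\ell_{A_j}(x)|$ times the factors from higher and from lower levels.

If $y\in A_l$ with $l>j$, then $x/y\le aT^{j-l}\le1/2$, so $y/(y-x)\le e^{2x/y}$. The higher levels therefore contribute at most
$$\exp\Big(2a\sum_{l>j}dw^{l-1}T^{j-l}\Big)\le\exp(4adw^j/T).$$
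For $j=1$ this is $1+O(\delta)$, so level $1$ contributes at most $W(A_1)+O(\delta)$ to $W(A)$. For $j\ge2$ it equals $\exp(k_j\cdot4aw^2/T)$, which is at most $2^{k_j}$.

If $y$ lies on a lower level, then $y/(x-y)\le2y/x\le2a/T\le1$. Single out one $y\in A_1$; its factor times $x$ is at most $2a$. At least $k_j$ other points lie on lower levels. With (7), for $j\ge2$,
$$\sum_{x\in A_j}x\,|\ell_A(x)|\le2a\Big(2\cdot2\rho^w\cdot\frac{2a}T\Big)^{k_j}=2a(2\delta)^{k_j}.$$
Since $k_j\ge j-1$, these terms add up to $O(\delta)$. ∎

Fix $\delta$ so that $W(A)$ stays below $1/\varepsilon$ by a constant margin. Let $\mu_\pm$ give each $x\in A$ the mass $2\max(\pm\ell_A(x),0)/W(A)$. By (6) with $h=x$, both measures have first moment $1$. Since $A\subset(1,\infty)$, their total masses are at most $1$, and we place the remainder at $0$. By (6) again, $\mu_+$ and $\mu_-$ have the same moments of orders $0,\dots,D-1$, while
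$$\mu_+(A)-\mu_-(A)=2/W(A)\ge2\varepsilon+\Omega(1).\tag{8}$$

Let $\nu_\pm$ be the law of $\mathrm{Poi}(x/\lambda)$ for $x\sim\mu_\pm$, where $\lambda=4eX\rho^w/(dw^{K-1})$.

**Claim A.5.** $\mathrm{TV}(\nu_+^{\otimes n},\nu_-^{\otimes n})=o(1)$.

*Proof.* Let $\Delta_l$ be the difference of the $l$-th moments of $\mu_\pm$. Then $|\Delta_l|\le X^l$, and $\Delta_l=0$ for $l<D$. Expanding the exponential in the Poisson probabilities gives
$$\|\nu_+-\nu_-\|_1\le\sum_{k,k'\ge0}\frac{|\Delta_{k+k'}|}{k!\,k'!\,\lambda^{k+k'}}\le\sum_{l\ge D}\frac{(2X/\lambda)^l}{l!}.\tag{9}$$
For $l\ge D$ we have $l!\ge(D/e)^l$, so the $l$-th term is at most $(\rho^{-w}/2)^l$. Since $wD\ge dw^K\ge\log_\rho n$, the sum is at most $2^{1-D}/n$. Finally, $D\ge\sqrt{\log_\rho n}\to\infty$. ∎

*Proof of Theorem 2.* Draw $x_1,\dots,x_n$ independently, either all from $\mu_+$ or all from $\mu_-$. Put $\Sigma=\sum_ix_i$ and $p_i=x_i/\Sigma$. Assign $i$ to part $j$ if $x_i\in A_j$, and let $\Pi_j\equiv T^{j-1}/n$. The predictors are the same under both priors.

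Since $\mathrm{Var}(\Sigma)\le nX$, we have $|\Sigma/n-1|\le\xi$ with probability $1-o(1)$. In that event $np_i\in[T^{j-1},bT^{j-1}]$ throughout part $j$, so we have a valid disjoint $K$-merge. Also $S=n\mu_\pm(A)+o(n)$ with probability $1-o(1)$.

Now draw independent counts $N_i\sim\mathrm{Poi}(x_i/\lambda)$. Their joint law is $\nu_\pm^{\otimes n}$. List $N_i$ copies of each $i$, in random order. Given the $x_i$ and the length of the list, its entries are independent samples from $\mathcal P$. The length is at least $n/(2\lambda)$ with probability $1-o(1)$.

By (8), an algorithm using at most $n/(2\lambda)$ samples would identify the prior from the counts with probability $9/10-o(1)$. This contradicts Claim A.5. Since $w_0\le w\le w_0+1$,
$$\frac n{2\lambda}=\frac{n\,d\,w^{K-1}}{8ea\,(4a/\delta)^{K-1}\rho^{Kw}}\ge C^{-K}\Phi_{K,d}(n).\qquad∎$$

**Remark.** Parts $2,\dots,K$ have total mass $O(\delta)$. The lower bound therefore holds even if an arbitrarily small constant fraction of foreign data is merged into one data set.

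### A.3 Bounds when the Predictors are Very Accurate

*Proof of Theorem 3.* For the upper bound, we treat the two smallest predictions as one level. Replace each $t_j$ by $\min(t_j,\tau)$. Use $K-1$ levels, with $s_j=t_{j+1}$, $\sigma=t_1$, $d=1$ and $\eta=E_0$. Keep the definitions of $I_j$ and $R_j$ for $j\ge2$, and set
$$I_1=[t_1,bt_1]\cup[t_2,bt_2],\qquad R_1(x)=\Big(1-\frac{b+1}{2b}\cdot\frac x{t_1}\Big)\Big(1-\frac2{b+1}\cdot\frac x{t_2}\Big).$$
The conclusion of Claim A.1 holds because the merge is disjoint.

On $[t_1,bt_1]$, the two factors of $R_1$ are bounded in absolute value by $E_0x/t_1$ and $1$. On $[t_2,bt_2]$, they are bounded by $\frac{b+1}{2b}\cdot\frac x{t_1}$ and $\frac{b-1}{b+1}$. So $|R_1(x)|\le E_0x$ on $I_1$. Moreover $G_1(z)\le(z/\sigma)(4z/s_1)$ for $z\ge s_1$, which is the base case of Claim A.2.

For $K\ge3$, the rest of Section A.1 now applies with $K-1$ in place of $K$, and the bias is at most $E_0n$. For $K=2$ we have $r=R_1$. Take $\tau=c\sqrt n$ and $\lambda=\tau/c_2$, so that the first three inequalities of (4) hold. The bias bound is unchanged. The first inequality of (5), with exponent $1$, and the second case of Claim A.3 give $\mathbb E Z_i^2=O(\tau^2)$. The variance is then $O(c^2n^2)$, which suffices for small $c$.

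For the lower bound, take $d=1$ and $A_1=\{\alpha,\beta\}$. Then $W(A_1)=2\alpha\beta/(\beta-\alpha)$. Since $\varepsilon<1/2$, this is below $1/\varepsilon$ when $\alpha\in(1,b)$ is close to $1$ and $\beta>b$ is a large constant. Let $a=2\beta$. Give $\alpha$ and $\beta$ separate parts, with predictors $1/n$ and $\beta/(n\sqrt b)$.

For $K\ge3$, Section A.2 with $K-1$ levels now produces a disjoint $K$-merge and gives the bound $\Omega(\Phi_{K-1,1}(n))$. For $K=2$, take $A=A_1$. Then (9) is $O(\lambda^{-2})$, so the same argument applies with $\lambda$ a large constant times $\sqrt n$. ∎

### A.4 Bounds for Entropy

Let $r(x)=\prod_k(1-x/y_k)$ with all $y_k>0$. For $\theta\ge0$, telescoping gives
$$L_\theta(x):=\frac{1-r(x)/r(-\theta)}{x+\theta}=\sum_k\frac1{y_k+\theta}\prod_{l<k}\frac{y_l-x}{y_l+\theta}.\tag{10}$$
This polynomial has degree less than $\deg r$ and agrees with $1/(x+\theta)$ at the roots of $r$. We combine it with
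$$\ln x=\int_0^\infty\Big(\frac1{1+\theta}-\frac1{x+\theta}\Big)\mathrm d\theta.\tag{11}$$

*Proof of Theorem 4, upper bound.* The entropy is $\ln n-\frac1n\sum_ix_i\ln x_i$, where $x_i=np_i$. So we estimate $x\ln x$ for each element.

The best degree-$d$ approximation $q$ of $\ln y$ on $[1,b]$ agrees with $\ln y$ at $d+1$ distinct points of this interval. Let $R$ have these roots and $R(0)=1$. Interpolating under the integral (11) gives
$$|R(y)|\int_0^\infty\frac{\mathrm d\theta}{(y+\theta)R(-\theta)}=|q(y)-\ln y|\le E'_d\qquad(1\le y\le b).\tag{12}$$
Build $r$ as before, but with $R_1(x)=R(x/s_1)$ and $\eta=E'_d/b\le1$. Claims A.1–A.3 still hold.

Let $\psi$ be the digamma function. We start from the estimator of Grassberger (1988), $U=\lambda N_i(\psi(N_i)+\ln\lambda)$, with $U=0$ if $N_i=0$. For $Y\sim\mathrm{Poi}(\mu)$ we have the standard identity
$$\mathbb E[Y\psi(Y);\,Y\ge1]=\mu\,\mathbb E\psi(Y+1)=\mu\ln\mu+\mu\int_\mu^\infty\frac{e^{-v}}v\,\mathrm dv.$$
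Define the polynomial $h(x)=x\int_0^\infty e^{-\theta/\lambda}L_\theta(x)\,\mathrm d\theta$. It has degree at most $D$ and $h(0)=0$, so $U-\hat h$ vanishes on unseen elements. By (1) and (10),
$$\mathbb E[U-\hat h]-x\ln x=x\,e^{-x/\lambda}\,r(x)\int_0^\infty\frac{e^{-\theta/\lambda}\,\mathrm d\theta}{(x+\theta)\,r(-\theta)}.$$

Here $r(-\theta)\ge R_1(-\theta)\ge(1+\theta/(bs_1))^2$. If $x\in I_1$, Claim A.3(a) and (12) bound the bias by $E'_dx$. Otherwise the integral is at most $bs_1/x$, and Claim A.3(a) bounds the bias by $\eta bx=E'_dx$. The total bias is at most $E'_dn$.

For the variance, replace each coefficient of $xL_\theta(x)$ by its absolute value. By (10), the value of the result at $z\ge0$ is at most
$$\sum_k\frac z{y_k}\prod_{l<k}\Big(1+\frac z{y_l}\Big)=G(z)-1.$$
Hence $\sum_k|h_k|z^k\le\lambda G(z)$. By (1) and Claim A.3(b), $\mathbb E\hat h^2\le3bn\lambda^2/\tau^3\le3bn/\tau=o(n)$.

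The Poisson Poincaré inequality, $\mathrm{Var}f(Y)\le\mu\,\mathbb E(f(Y+1)-f(Y))^2$, gives $\mathrm{Var}\,U=O(\lambda x\ln^2n)$. Since $\lambda=n^{o(1)}$, the total variance is $o(n^2)$. Chebyshev's inequality finishes the proof. ∎

*Proof of Theorem 4, lower bound.* For $|A|\ge2$, let $F(A)=\sum_{x\in A}\ell_A(x)\,x\ln x$. Apply (6) to $L_\theta$, where $r$ has root set $A$. This gives
$$\sum_{x\in A}\ell_A(x)\frac x{x+\theta}=1-\theta L_\theta(0)=\prod_{y\in A}\frac y{y+\theta}.$$
Since $\sum_xx\,\ell_A(x)=0$, identity (11) yields
$$F(A)=-\int_0^\infty\prod_{y\in A}\frac y{y+\theta}\,\mathrm d\theta.$$

Let $A_1$ be $d+1$ alternation points of the best degree-$(d-1)$ approximation $q$ of $\ln x$ on $[1,b]$. By (6) for $xq(x)$, we have $|F(A_1)|=E'_{d-1}W(A_1)>\varepsilon W(A_1)$. Move the points into $(1,b)$, keeping the strict inequality, and add the levels $A_2,\dots,A_K$ of Section A.2.

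The added points satisfy $\sum1/y\le\sum_{j\ge2}d(w/T)^{j-1}=O(\delta)$. They therefore multiply the integrand by at least $e^{-O(\delta)\theta}$. By monotone convergence and Claim A.4, a small fixed $\delta$ gives $|F(A)|/W(A)\ge\varepsilon+\Omega(1)$. So the means of $x\ln x$ under $\mu_+$ and $\mu_-$ differ by at least $2\varepsilon+\Omega(1)$.

Since $X=n^{o(1)}$, with probability $1-o(1)$ the entropy of the random instance is
$$\ln\Sigma-\frac1\Sigma\sum_ix_i\ln x_i=\ln n-\mathbb E_{\mu_\pm}[x\ln x]+o(1).$$
The proof of Theorem 2 now applies. ∎

### A.5 Samples that Reveal their Part

*Proof of Proposition 5.* Draw $\mathrm{Poi}(n/\lambda)$ samples, and keep each sample $(i,j)$ with probability $1/\max(1,n\Pi_j(i))$. The retained counts of supported elements are independent $\mathrm{Poi}(y_i/\lambda)$ variables with $y_i\in[1,Kb]$. This is the single-interval situation of Eden et al. (2021).

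Let $r$ be the Chebyshev polynomial of $[1,Kb]$ with $r(0)=1$. Degree $L=O(\sqrt{Kb}\ln(2/\varepsilon))$ ensures $|r|\le\varepsilon/2$ on this interval. By (1), for $\lambda\ge1$ the estimator $\sum_i(1-\hat r)$ has bias at most $\varepsilon n/2$ and variance at most $n(4LKb\lambda)^L$. Take $\lambda=(\varepsilon^2n/100)^{1/L}/(4LKb)$ and apply Chebyshev's inequality. ∎
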